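# The Price of Equivariance for Multimodal Predictors in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a pretrained predictor over a symmetry group makes it equivariant and contracts every convex invariant non-conformity score in increasing convex order. We determine how far this guarantee extends to predictors that output $K$ trajectories and are scored by the closest one. For $K\ge2$, every equivariant replacement that keeps the guarantee needs $(K-1)|G|+1$ trajectories in the worst case, and no finite number suffices for $\mathrm{SO}(2)$. If scores may grow by a factor $1+\varepsilon$, then $O(K\ln K/\varepsilon^2)$ trajectories suffice for the average displacement error, for every horizon and every group of planar rotations. Over long horizons this bound is optimal up to constants for each fixed $K$. It is optimal up to a power of $\ln\ln K$ for large $K$ and a wide range of $\varepsilon$. A number of trajectories linear in $K$ is possible for every factor above two and impossible for every factor below two.

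## I. Introduction

Conformal prediction (CP) turns a pretrained model into prediction sets with finite-sample coverage [2], and motion planners use these sets as obstacles [3]. Their size depends on the upper tail of the model's errors. Bousias, Lindemann and Pappas [1] showed that symmetry controls this tail without retraining. For every invariant data distribution, the score of the group-averaged model is dominated by the original score in increasing convex order. Their bounds on conditional value at risk (CVaR) and exponential tails come from this ordering.

The ordering requires a score that is convex in the prediction. Pedestrian predictors, including the SocialVAE model [4] used in [1], are often *multimodal*: they return $K$ candidate futures, or modes, and are evaluated by the closest one. This score is not convex. Its conformal set is a union of $K$ balls [5], and each ball is another constraint for the planner. Keeping all modes from all rotated inputs restores the guarantee, but produces $K|G|$ balls. We ask how many are necessary when the equivariant model may be built from the pretrained one in any way.

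Work on test-time symmetrization [6] counts evaluations of the model, whereas we count its outputs. The closest results come from clustering. Harris *et al.* [7] replace a random set of $K$ centers by a fixed set that serves each client almost as well as the random set does on average. In a metric with $n$ points they obtain a factor $1+\varepsilon$ with $O(K\ln n/\varepsilon)$ centers. They also give a lower bound of order $K/\varepsilon$ when the centers are restricted to the given points. Here every trajectory is both a client and an admissible center, so neither bound applies. Dimension-free coverings by slightly enlarged balls of a common radius appear in [8]. Our upper bound uses related margin ideas, together with perceptron compression [9], [10] and double sampling [11]. The main new results are the lower bounds.

**Contributions**: Let $T$ be the prediction horizon and $1+\varepsilon$ the permitted inflation of the score.

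1. At $\varepsilon=0$, keeping the whole orbit is optimal up to a factor $K/(K-1)$. For $T=1$, $G=\mathrm{SO}(2)$ and $0<\varepsilon\le1$, the required number of modes is $\Theta(K/\varepsilon)$ (Theorem 1).
2. For every horizon, $O(K\ln K/\varepsilon^2)$ modes suffice. For $\mathrm{SO}(2)$ and $T\ge\varepsilon^{-2}$, at least $\Omega(K/\varepsilon^2)$ are necessary (Theorems 2 and 3).
3. The factors $\ln K$ and $\varepsilon^{-2}$ are necessary simultaneously, up to $(\ln\ln K)^5$ (Theorem 4).
4. The inflation factor two is the threshold for using $O(K)$ modes (Theorem 5).

## II. Preliminaries

### A. Group Actions & Multimodal Predictors

Labels are planar trajectories $y\in\mathcal Y=(\mathbb R^2)^T$ with the average displacement norm
$$\|y\|=\frac1T\sum_{t=1}^T|y_t|,$$
where $|\cdot|$ is Euclidean length. The case $T=1$ is the final displacement error. We write $B(y,r)$ for a closed ball.

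The group $G$ is $\mathrm{SO}(2)$ or a finite subgroup, with Haar probability measure $\mu_G$. It acts on labels by the rotations $\psi_g$. We write inputs as $x=(g,x_0)\in G\times\mathcal X_0$, where $\mathcal X_0$ is a nonempty standard Borel space, and set $\phi_{g'}(g,x_0)=(g'g,x_0)$. Thus $g$ is a heading and $x_0$ is an observation in canonical pose, as in [12]. This describes every observed track that is not identically zero.

A *$K$-mode predictor* is a Borel map $f$ from inputs to $\mathcal Y^K$, whose value is read as a set. It is *equivariant* if $f(\phi_gx)=\psi_gf(x)$ as sets. As in [1], the pretrained predictor is bounded. The score of a set $A$ and its orbit average are
$$s(A,y)=\min_{a\in A}\|a-y\|,\qquad \Pi_G[s;f](x,y)=\int_G s\big(\psi_gf(\phi_{g^{-1}}x),y\big)\,d\mu_G(g).$$

### B. Conformal Prediction

For $(X,Y)\sim P$ let $S_f=s(f(X),Y)$. Split CP takes an order statistic $\hat q$ of the calibration scores and returns $\bigcup_{a\in f(x)}B(a,\hat q)$. Under exchangeability, coverage holds for every fixed predictor [2]. We therefore compare predictors through their scores and their numbers of modes.

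We call $P$ *invariant* if $\mathbb E\|Y\|<\infty$ and $(\phi_gX,\psi_gY)\sim P$ for all $g$. We write $U\preceq_{\rm icx}V$ if $\mathbb E\nu(U)\le\mathbb E\nu(V)$ for every increasing convex $\nu$. This implies the same inequality for CVaR at every level.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

## III. Equivariantization of Multimodal Predictors

**Definition 1 (Mode budget).** $M_G(K,\varepsilon,T)$ is the least $M$ such that every bounded $K$-mode predictor $f$ has an equivariant $M$-mode predictor $h$ with
$$S_h\preceq_{\rm icx}(1+\varepsilon)S_f\qquad\text{for every invariant }P.\tag{1}$$

Theorem 2 of [1] gives $M_G(1,0,T)=1$. We place no restriction on how $h$ is computed, and its modes need not be predictions of $f$.

For a bounded random set $Z$ of at most $K$ trajectories, put $F(y)=\mathbb E\,s(Z,y)$. Call a deterministic set $\mathcal C$ an *$\varepsilon$-summary* of $Z$ if it meets every ball
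$$B_y=B\big(y,(1+\varepsilon)F(y)\big),\qquad y\in\mathcal Y.$$

**Lemma 1.** For equivariant $h$, condition (1) is equivalent to each of the following.

(a) $\mathbb ES_h\le(1+\varepsilon)\mathbb ES_f$ for every invariant $P$.

(b) $s(h(x),y)\le(1+\varepsilon)\Pi_G[s;f](x,y)$ for all $x,y$.

Moreover, $M_G(K,\varepsilon,T)$ is the least $M$ such that every bounded Borel map $Z:(G,\mu_G)\to\mathcal Y^K$ has an $\varepsilon$-summary with at most $M$ points.

By (a), all our lower bounds hold even if only the mean score is to be controlled.

**Theorem 1.** Let $K\ge2$ and $T\ge1$. For finite $G$,
$$(K-1)|G|+1\le M_G(K,0,T)\le K|G|.$$
For $G=\mathrm{SO}(2)$ we have $M_G(K,0,T)=\infty$, and for every $\varepsilon>0$,
$$(K-1)(1+1/\varepsilon)\le M_G(K,\varepsilon,1)\le7K(1+1/\varepsilon).$$

For example, with $K=20$ and the group $C_8$, the exact guarantee can require at least $153$ of the $160$ pooled modes.

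### A. A horizon-free budget via orbit pooling

> **Algorithm 1: Orbit pooling**
> 1. Draw $g_1,\dots,g_n$ independently from $\mu_G$, once.
> 2. For $x=(g,x_0)$, set $h(x)=\bigcup_{i=1}^n\psi_{gg_i}f(g_i^{-1},x_0)$.
> 3. Apply split CP to $h$.

The pooled predictor is exactly equivariant and has at most $nK$ modes.

**Theorem 2.** Let $K\ge2$, $0<\varepsilon\le1$ and $n=\lceil C\varepsilon^{-2}\ln K\rceil$. The union of $n$ independent copies of $Z$ is an $\varepsilon$-summary of $Z$ with probability at least $4/5$. Consequently, for all $G$ and $T$,
$$M_G(K,\varepsilon,T)=O\!\left(\frac{K\ln K}{\varepsilon^2}\right).$$

On each fixed input orbit, Algorithm 1 therefore satisfies Lemma 1(b) for all labels at once with probability at least $4/5$. The predictor promised by the budget makes a successful choice on every orbit. The proof is in Appendix I.

## IV. Lower Bounds over Long Horizons

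Throughout this section $G=\mathrm{SO}(2)$. For a single mode, averaging removes the need for pooling altogether. One might hope that clustering the pooled modes and averaging within clusters gives a similar saving. Already for two modes, no method saves more than a constant factor in the worst case.

**Theorem 3.** For all $K\ge2$, $0<\varepsilon\le1$ and $T\ge1$,
$$M_G(K,\varepsilon,T)\ge cK\min\{T,\varepsilon^{-2}\}.$$
In particular, for fixed $K$ and $T\ge\varepsilon^{-2}$, the budget is $\Theta(\varepsilon^{-2})$.

The logarithm in Theorem 2 enters through a union bound. It is nevertheless almost entirely necessary.

**Theorem 4.** Let $K$ be sufficiently large, and let
$$\exp\!\left(-\frac{\ln K}{(\ln\ln K)^4}\right)\le\varepsilon\le\frac1{(\ln\ln K)^2}.$$
For all $T$ sufficiently large in terms of $K$ and $\varepsilon$,
$$M_G(K,\varepsilon,T)\ge\frac{c\,K\ln K}{\varepsilon^2(\ln\ln K)^5}.$$

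The proof starts from a covering problem whose integer optimum is much larger than its fractional optimum (Appendix II). We combine many copies of it and encode them as trajectories by Gaussian signs. The main step shows that an arbitrary trajectory can do essentially the work of only one set in the covering problem.

### A. The threshold for a linear budget

**Theorem 5.**

(a) If $\varepsilon>1$, then $M_G(K,\varepsilon,T)\le K(1+\varepsilon)/(\varepsilon-1)$ for all $K,T$.

(b) If $0<\varepsilon<1$, there is $c_\varepsilon>0$ such that for all sufficiently large $K$ and all $T\ge K$,
$$M_G(K,\varepsilon,T)\ge c_\varepsilon K\sqrt{\frac{\ln K}{\ln\ln K}}.$$

Part (a) is the filtering argument of Lin and Vitter [13], also used in [7]. Part (b) shows that its factor two cannot be improved for the average displacement error, even with unrestricted centers.

## V. Future Work & Limitations

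The lower bounds concern one predictor that works for every invariant distribution, which is the guarantee of [1]. They do not apply if the predictor is tailored to a known distribution, or if performance is averaged over a random choice of predictor. In the latter sense, Algorithm 1 with $n=1$ already has the score distribution of $f$. Our examples are worst-case predictors, and the horizon in Theorem 4 is very large.

The results compare scores and numbers of modes. They do not assert that the volume of the conformal set shrinks. We leave open the power of $\ln\ln K$, the necessity of the full logarithm outside the range of Theorem 4, the exact rate for $1\ll T\ll\varepsilon^{-2}$, and the endpoint $\varepsilon=1$.

## APPENDIX I - Analysis of Orbit Pooling

**Lemma 2.** Let $V\subset\mathcal Y$ have at most $N$ points and let $0<\gamma\le1$. There is a family $\mathcal W$ of subsets of $V$ with
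$$\ln|\mathcal W|\le C_0\gamma^{-2}\ln(e+N\gamma^2),$$
where $C_0$ is absolute, such that the following holds. Whenever $r>0$ and $Q=V\cap B(y,(1-\gamma)r)$ is nonempty, some $W\in\mathcal W$ satisfies $Q\subseteq W\subseteq B(y,r)$.

*Proof.* We use the standard embedding of an $L^1$ metric as a squared Hilbert distance. With $e_\varphi=(\cos\varphi,\sin\varphi)$, define $\Psi(y)\in L^2([T]\times[0,2\pi]\times\mathbb R)$ by
$$\Psi(y)(t,\varphi,u)=(4T)^{-1/2}\big(\mathbf 1\{u\le\langle y_t,e_\varphi\rangle\}-\mathbf 1\{u\le0\}\big).$$
Since $\int_0^{2\pi}|\langle v,e_\varphi\rangle|\,d\varphi=4|v|$, we have $|\Psi(y)-\Psi(y')|^2=\|y-y'\|$.

Choose $a\in Q$, let $b\in Q$ be farthest from $a$, and put $R=\|a-b\|\le2r$. If $R=0$, take $W=\{a\}$. Otherwise, for $v\in V'=V\cap B(a,R)$, put
$$w_v=\frac{\Psi(v)-\Psi(a)}{\sqrt R},\qquad \hat v=(1,w_v,|w_v|^2),\qquad \lambda(v)=1-\frac\gamma2-\frac{\|v-y\|}r.$$
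Expanding the square gives $\lambda(v)=\langle\hat v,\omega\rangle$, where
$$\omega=\Big(\lambda(a),\ \frac{2\sqrt R}{r}\big(\Psi(y)-\Psi(a)\big),\ -\frac Rr\Big).$$
Here $|\hat v|^2\le3$ and $|\omega|^2\le1+8+4=13$. Also $\lambda\ge\gamma/2$ on $Q$, and $\lambda<-\gamma/2$ on $V'\setminus B(y,r)$.

The perceptron algorithm, run on vectors of squared norm at most $3$ that $\omega$ separates with margin $\gamma/2$, makes at most $3|\omega|^2/(\gamma/2)^2$ updates [9]. So some sum $\omega'$ of at most $k=\lceil156/\gamma^2\rceil$ vectors $\pm\hat v$ is positive on $Q$ and negative on $V'\setminus B(y,r)$. Take $W=\{v\in V':\langle\hat v,\omega'\rangle>0\}$.

This set is determined by $a$, $b$ and a multiset of at most $k$ signed points of $V$. Hence
$$\ln|\mathcal W|\le\ln\Big(N^2\tbinom{2N+k}{k}\Big)\le3k\ln\big(e(1+2N/k)\big),$$
which gives the claim. ∎

*Proof of Theorem 2.* Let $\mathcal C=Z_1\cup\dots\cup Z_n$. By continuity it suffices to treat labels with rational coordinates. Those with $F(y)=0$ lie in $\mathcal C$ almost surely. For the others put
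$$r_y=(1+\varepsilon)F(y),\qquad D_y=1-s(Z,y)/r_y\le1.$$
Then $\mathbb ED_y=\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Let $\gamma_j=2^{-j}$, and choose $J$ with $\varepsilon/8<\gamma_J\le\varepsilon/4$. From $\mathbb ED_y\le\int_0^1\mathbb P(D_y>u)\,du$ we get
$$\sum_{j=1}^J\gamma_j\,\mathbb P(D_y\ge\gamma_j)\ge\varepsilon/4.\tag{2}$$

Let $H_j$ be the bound of Lemma 2 for $\gamma_j$ and $N=2nK$, and put $p_j=8(H_j+j)/n$. Let $E_j$ be the event that $\mathcal C$ misses $B_y$ for some $y$ with $\mathbb P(D_y\ge\gamma_j)\ge p_j$.

Draw $n$ further copies of $Z$. On $E_j$, fix the first witness $y$ in an enumeration. Since $np_j\ge8$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $np_j/2$ new copies meet $B(y,(1-\gamma_j)r_y)$. In that case apply Lemma 2 to the union $V$ of all $2n$ copies. Some $W\in\mathcal W$ meets at least $np_j/2$ new copies and no old one.

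Now exchange the $i$th old and new copies with probability $1/2$, independently for each $i$. This preserves the joint law and the set $V$. For a fixed $W$, the preceding event has probability at most $2^{-np_j/2}$ over the exchanges. Therefore
$$\mathbb P(E_j)\le2e^{H_j}2^{-4(H_j+j)}\le2\cdot16^{-j},$$
and with probability at least $13/15$ no $E_j$ occurs.

For $i=J-j$ we have $\gamma_jH_j\le8C_0\varepsilon^{-1}2^{-i}(1+2i)\ln(e+N\varepsilon^2)$. Summing gives
$$\sum_{j=1}^J\gamma_jp_j\le\frac8n\Big(\frac{48C_0}{\varepsilon}\ln(e+2Kn\varepsilon^2)+2\Big)<\frac\varepsilon4,$$
provided the constant in the definition of $n$ is large enough. By (2), each $y$ has $\mathbb P(D_y\ge\gamma_j)\ge p_j$ for some $j$. So if no $E_j$ occurs, $\mathcal C$ meets every $B_y$. Lemma 1 gives the bound on $M_G$. ∎

## APPENDIX II - A Covering Gap for Random Patterns

Fix $1\le m<n$ and put $\Delta=\binom nm$. A *word* is an element $x\in[q]^n$. A *pattern* is an element of $[q]^I$, where the *support* $I\subset[n]$ has size $m$. A word contains the $\Delta$ patterns $x_I$. Covering words by patterns is an instance of the problem of covering hyperedges by subsets studied in [14].

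The proof below uses the minimax argument for the dense model theorem [15], [16]. For its use with random sets, see [17].

**Lemma 3.** There is an absolute integer $C_1$ with the following property. Let $q\ge\Delta^{C_1\Delta}$ and $\rho=\frac14(8\Delta)^{-\Delta}$. One can mark at most $2q^m/\Delta$ patterns on each support so that the following holds. Call a word *rich* if it contains at least $\Delta/3$ marked patterns. Then, for every set $\mathcal P$ of at most $q^m/10$ patterns, at least $\rho q^n$ rich words contain no pattern of $\mathcal P$.

*Proof.* Put $\theta=1/\Delta$ and $\delta=\rho/\Delta$. Expectations in this proof are uniform averages over patterns or words.

*Step 1: the marking.* Let $\mathcal T_I$ consist of the functions $\pm\prod_{i\in I}u_i$ on $[q]^I$, where $u_i$ is $\{0,1\}$-valued and does not depend on coordinate $i$. Then $|\mathcal T_I|\le2^{mq^{m-1}+1}$. Mark each pattern independently with probability $\theta$, and let $R_I$ be the indicator of the marks on $I$. We claim that with positive probability, for all $I$,
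$$|\mathbb ER_I-\theta|\le\delta,\qquad \mathbb E[(R_I-\theta)\varphi_+]\le\delta\quad\text{for all }\varphi\in\operatorname{conv}\mathcal T_I.\tag{3}$$

By sampling from a convex combination, each $\varphi$ is within $\delta/2$ in $L^1$ of an average $\varphi'$ of $k=\lceil4/\delta^2\rceil$ members of $\mathcal T_I$. For fixed $\varphi'$, Hoeffding's inequality bounds the probability of $\mathbb E[(R_I-\theta)\varphi'_+]>\delta/2$ by $e^{-\delta^2q^m/2}$. So (3) fails with probability at most
$$\Delta\big(2^{k(mq^{m-1}+1)}+2\big)e^{-\delta^2q^m/2}.$$
As $m\le\Delta$, this is below one when $q\ge C\Delta/\delta^4$, which holds for large $C_1$. Fix a marking satisfying (3). It has at most $2\theta q^m$ marks on each support.

*Step 2: a bounded model.* Given $\mathcal P$, let $b_I$ indicate the patterns on $I$ outside $\mathcal P$, and put $a_I=R_Ib_I$. By the minimax theorem and (3),
$$\min_{0\le w\le\theta}\ \max_{\varphi\in\operatorname{conv}\mathcal T_I}\mathbb E[(a_I-w)\varphi]=\max_\varphi\big(\mathbb E[a_I\varphi]-\theta\,\mathbb E\varphi_+\big)\le\delta.$$
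Since $\mathcal T_I$ is symmetric, there is $w_I:[q]^I\to[0,\theta]$ with
$$|\mathbb E[(a_I-w_I)\varphi]|\le\delta\qquad\text{for all }\varphi\in\operatorname{conv}\mathcal T_I.\tag{4}$$

Taking $\varphi=1$ shows that the nonnegative function $1-\sum_Iw_I(x_I)$ has mean at most $2\delta\Delta+1/10\le1/8$. Hence $\sum_Iw_I(x_I)\ge1/2$ for at least three quarters of all words. For such a word, at least $\Delta/3$ supports have $w_I(x_I)\ge\theta/4$.

At most one tenth of all words contain a pattern of $\mathcal P$. Discarding them leaves more than half of all words. By the pigeonhole principle, some family $\mathcal J$ of at least $\Delta/3$ supports satisfies
$$\mathbb E\prod_{I\in\mathcal J}w_I(x_I)\prod_{I\notin\mathcal J}b_I(x_I)\ge2^{-\Delta-1}(\theta/4)^\Delta=2\rho.$$

*Step 3: counting.* Replace the factors $w_I$ by $a_I$, one at a time. When replacing $w_I$, fix the coordinates outside $I$. Every other factor takes values in $[0,1]$ and omits some coordinate of $I$. Group the factors by an omitted coordinate, and write each group as an average of indicators of its level sets. This shows that their product lies in $\operatorname{conv}\mathcal T_I$.

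By (4), each replacement changes the expectation by at most $\delta$. So
$$\mathbb E\prod_{I\in\mathcal J}a_I(x_I)\prod_{I\notin\mathcal J}b_I(x_I)\ge2\rho-\Delta\delta=\rho.$$
Every word counted here is rich and contains no pattern of $\mathcal P$. ∎

## APPENDIX III - Proofs

*Proof of Lemma 1.* Condition (1) implies (a). Applying (a) to the Haar distribution on the orbit of $(x,y)$ gives (b), because $S_h$ is constant on that orbit. If (b) holds and $\nu$ is increasing and convex, then Jensen's inequality and invariance give, as in [1],
$$\mathbb E\nu(S_h)\le\mathbb E\nu\big((1+\varepsilon)\Pi_G[s;f](X,Y)\big)\le\mathbb E\nu\big((1+\varepsilon)S_f\big).$$

Both sides of (b) are invariant. So (b) says exactly that, for every $x_0$, the set $h(e,x_0)$ is an $\varepsilon$-summary of $Z_{x_0}(g)=\psi_gf(g^{-1},x_0)$. Every $Z$ arises in this way, by taking $f(g,x_0)=\psi_gZ(g^{-1})$.

Conversely, summaries $\mathcal C(x_0)$ define $h(g,x_0)=\psi_g\mathcal C(x_0)$. It remains to choose them measurably. Checking rational labels shows that the admissible pairs $(x_0,\mathcal C)$ form a Borel subset of $\mathcal X_0\times\mathcal Y^M$ with closed sections. A Borel set with nonempty $\sigma$-compact sections has a Borel selector [18, Theorem 18.18]. ∎

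The remaining proofs use four observations.

- **Compactness.** If every finite subfamily of the balls $B_y$ can be met by $M$ points, then so can the whole family. This is the finite intersection property in the $M$th power of the one-point compactification of $\mathcal Y$.
- **Realization.** For $G=\mathrm{SO}(2)$, every finitely supported law of $Z$ is realized by dividing the circle into arcs.
- **Restriction.** For $d\le T$, the first coordinates of the first $d$ steps form an isometric copy of $\ell_1^d$, after scaling. Projection onto this copy does not increase distances. If $Z$ and the labels under consideration lie in it, we may assume that the summary does too.
- **Tiling.** Suppose $Z$ has at most $K_0\le K$ modes, and finitely many of its balls $B_y$ require at least $M_0$ points. Take the union of $\lfloor K/K_0\rfloor$ distant translates of $Z$. Taking a union can only shrink the corresponding balls, and balls from different translates are disjoint. Hence $M_G\ge KM_0/(2K_0)$.

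*Proof of Theorem 1.* Let $n\ge K-1$ be an integer with
$$\theta:=(1+\varepsilon)\Big(1-\frac{K-1}n\Big)<1.$$
Choose $y_1,\dots,y_n$ with $\|y_i\|=R^i$, where $R>(1+\theta)/(1-\theta)$. Let $Z$ consist of $0$ and $K-1$ of these points, each included with probability $(K-1)/n$. Then $B_0=\{0\}$, and $B_{y_i}$ has radius at most $\theta R^i$. These $n+1$ balls are disjoint, so every summary has at least $n+1$ points.

For finite $G$ and $\varepsilon=0$, take $n=(K-1)|G|$ and assign disjoint groups of $K-1$ points to the elements of $G$. The union of all values of any $Z$ gives the upper bound $K|G|$.

For $\mathrm{SO}(2)$, take a uniformly random subset of $K-1$ points. Every $n\ge K-1$ is allowed when $\varepsilon=0$. When $\varepsilon>0$, take the largest $n<(K-1)(1+1/\varepsilon)$.

For the upper bound at $T=1$ we use the classical greedy argument for discs. Given finitely many $B_y$, repeatedly select a smallest one and remove all discs that meet it. The selected discs are disjoint. By Markov's inequality, each meets $Z$ with probability at least $\varepsilon/(1+\varepsilon)$. Hence at most $K(1+1/\varepsilon)$ are selected.

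A disc removed with $B(y,r)$ contains a disc of radius $r$ centered in $B(y,2r)$. Seven discs of radius $r$ cover $B(y,2r)$, so their centers meet all these removed discs. Compactness finishes the proof. ∎

*Proof of Theorem 3.* We use Spencer's theorem in the following form [19], [20, Chapter 13]. There is an absolute $C_S$ such that, for any $d$ and any $N$ vectors $z_1,\dots,z_N\in[-1,1]^d$, some $y\in\{\pm1\}^d$ has $|\langle y,z_i\rangle|\le C_S\sqrt N$ for all $i$.

Always $M_G\ge K$, so we may assume $12\varepsilon^2\le1$. Put $d=\min\{T,\lfloor1/(12\varepsilon^2)\rfloor\}$ and $a=\sqrt{d/3}$. Then $\varepsilon d\le a/2$.

In $\ell_1^d$ let $Z=\{\xi,-\xi\}$, with $\xi$ uniform on $\{\pm1\}^d$. For $y\in\{\pm1\}^d$, the variable $\langle y,\xi\rangle$ has second moment $d$ and fourth moment at most $3d^2$. Hölder's inequality gives $\mathbb E|\langle y,\xi\rangle|\ge a$. Thus
$$(1+\varepsilon)F(y)=(1+\varepsilon)\big(d-\mathbb E|\langle y,\xi\rangle|\big)\le d-a/2.$$

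Let a summary have $N$ points. Clipping their coordinates to $[-1,1]$ does not increase their distances to these labels. After clipping, $\|y-z\|_1=d-\langle y,z\rangle$. Spencer's theorem now forces $C_S\sqrt N\ge a/2$, that is, $N\ge d/(12C_S^2)$. Apply tiling with $K_0=2$. ∎

*Proof of Theorem 4.* *Step 1: parameters.* Write $L=\ln K$ and $\ell=\ln\ln K$. Let $m$ be the largest integer with $\Delta:=\binom{2m}m\le c_0L/\ell^2$, where $c_0$ is a small absolute constant. Then $\Delta\ge c_0L/(4\ell^2)$ and $m\le2\ell$, and $m\to\infty$ as $K\to\infty$. Take $n=2m$ and $\rho$ as in Lemma 3, and set
$$k=\Big\lfloor\frac1{2000m^2\varepsilon^2}\Big\rfloor,\qquad t=nk,\qquad H=mk^3(t+1)^m,$$
$$q=\Delta^{C_1\Delta}\,\frac{kH^{m+1}}\rho,\qquad D=\frac{2kq}\rho,\qquad K_0=\frac{3mDq^m}{k\Delta}.$$

The upper bound on $\varepsilon$ gives $k/m\to\infty$, uniformly in $\varepsilon$. The lower bound gives $\ln k\le2L/\ell^4$. Hence
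$$\ln K_0=O(m^2\Delta+m^3\ln k)=O(c_0L+L/\ell),$$
so $K_0\le K$ for small $c_0$ and large $K$. Put
$$\Gamma=\frac2\pi\sqrt{\frac mt}=\frac{\sqrt2}{\pi\sqrt k}.$$
The choice of $k$ ensures $\varepsilon\le\Gamma/(20m)$.

*Step 2: the predictor.* Let $U=[D]\times[n]\times[q]$. In each of the $D$ blocks, identify words and patterns with subsets of $U$ of sizes $n$ and $m$, and use the marking of Lemma 3. A *configuration* is a union of rich words from $k$ distinct blocks. It has $t$ elements.

Let $(\xi_u)_{u\in U}$ be independent standard Gaussians. For $A\subseteq U$ put $S_A=\sum_{u\in A}\xi_u$ and $\chi_A=\operatorname{sign}S_A$. Up to a null set, the hyperplanes $S_A=0$ with $A\ne\emptyset$ divide Gaussian space into finitely many cells. The functions constant on these cells, with the $L^1$ norm, form a copy of some $\ell_1^d$. We work in this space and assume $T\ge d$. The labels are the functions $\chi_y$ for configurations $y$.

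If $A\subset y$ is a pattern, Sheppard's formula [21] gives
$$\|\chi_y-\chi_A\|_1=1-\frac2\pi\arcsin\sqrt{m/t}\le1-\Gamma.$$

Construct $Z$ from $\{0\}$ in $m$ independent rounds. In each round choose one uniform support $I$ and, independently, $D/k$ independent uniform blocks. Add $\chi_A$ for every marked pattern $A$ with support $I$ in these blocks. Then $|Z|\le1+2mDq^m/(k\Delta)\le K_0$.

A round chooses a block of $y$ with probability at least $1/2$. Given this, it adds a pattern of $y$ with probability at least $1/3$. So all rounds fail with probability at most $(5/6)^m\le1/(20m)$. Since $\|\chi_y\|_1=1$,
$$(1+\varepsilon)F(\chi_y)\le1-\Gamma\Big(1-\frac1{20m}\Big)+\varepsilon\le1-\Gamma\Big(1-\frac1{10m}\Big).$$

Let $\mathcal C$ meet all these balls, and clip its members to $[-1,1]$. Then $\|\chi_y-z\|_1=1-\mathbb E[\chi_yz]$. Every configuration $y$ therefore has some $z\in\mathcal C$ with
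$$\mathbb E[\chi_yz]\ge\Gamma\Big(1-\frac1{10m}\Big).\tag{5}$$
Suppose, for a contradiction, that $|\mathcal C|\le Dq^m/20$.

*Step 3: each mode captures at most one pattern.* Put $v_z=\sqrt{\pi/2}\,\mathbb E[z\xi]\in\mathbb R^U$. Since $|z|\le1$, we have $|v_z|\le1$. Say that $z$ *captures* a pattern $A$ if
$$\langle v_z,\mathbf 1_A\rangle\ge\sqrt m\Big(1-\frac1{5m}\Big).$$
Distinct patterns satisfy $|\mathbf 1_A+\mathbf 1_{A'}|\le\sqrt{4m-2}\le2\sqrt m\,(1-\frac1{4m})$, so $z$ captures at most one. Consequently, at least $D/2$ blocks contain at most $q^m/10$ captured patterns.

Choose $k$ distinct such blocks uniformly. In each, independently choose a uniform rich word containing no captured pattern. Lemma 3 provides at least $\rho q^n$ choices. Let $y$ be the resulting configuration. If $A\subseteq U$ meets $j$ blocks, then
$$\mathbb P(A\subseteq y)\le\Big(\frac{2k}{\rho D}\Big)^jq^{-|A|}=q^{-|A|-j}.$$

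Call $A$ *rare* if $|A|>m$, or if $|A|=m$ and $A$ is not a pattern. In the latter case, $A$ either meets at least two blocks or assigns two symbols to one position. Thus
$$\mathbb P(A\subseteq y)\le q^{-m-2}\qquad\text{for every rare }A.\tag{6}$$

*Step 4: a configuration of which each mode sees few coordinates.* Write the Efron–Stein decomposition [21] as $z=\sum_{A\subseteq U}z_A$. Its terms are orthogonal, $\sum_A\|z_A\|_2^2\le1$, and $\mathbb E[z\mid\xi_B]=\sum_{A\subseteq B}z_A$ for every $B$.

Let $U_z$ be the union of the sets $A$ with $|A|\le m$ and $\|z_A\|_2^2\ge k^{-3}(t+1)^{-m}$. Then $|U_z|\le H$. Consider two bad events for $z$:

(i) $y\cap U_z$ contains a rare set of size $m$ or $m+1$;

(ii) $\sum_{A\subseteq y,\,|A|>m}\|z_A\|_2^2>k^{-3}$.

By (6), a union bound and Markov's inequality, their probabilities sum to at most $(2H^{m+1}+k^3)q^{-m-2}$. Summing over $\mathcal C$ gives at most $3kH^{m+1}/(10\rho q)<1$. Fix a configuration $y$ for which no bad event occurs.

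*Step 5: the contradiction.* Fix $z\in\mathcal C$ and put $B=y\cap U_z$. Either $|B|\le m-1$, or $B$ is a pattern of $y$ and hence is not captured. In both cases
$$\langle v_z,\mathbf 1_B\rangle\le\sqrt m\Big(1-\frac1{5m}\Big).\tag{7}$$

Consider the sets $A\subseteq y$ not contained in $B$. Those with $|A|>m$ have total squared norm at most $k^{-3}$. There are at most $(t+1)^m$ others, each with squared norm below $k^{-3}(t+1)^{-m}$. So
$$\big\|\mathbb E[z\mid\xi_y]-\mathbb E[z\mid\xi_B]\big\|_2\le2k^{-3/2}.$$
Since $\chi_y$ depends only on $\xi_y$, it follows that
$$\mathbb E[\chi_yz]\le\mathbb E\big[z\,\mathbb E[\chi_y\mid\xi_B]\big]+2k^{-3/2}.$$

Let $\Phi$ be the standard normal distribution function. Then $\mathbb E[\chi_y\mid\xi_B]=2\Phi\big(S_B/\sqrt{t-|B|}\big)-1$. We have $|2\Phi(u)-1-\sqrt{2/\pi}\,u|\le|u|^3$ and $|B|/t\le1/(2k)$. So this conditional expectation differs from $\sqrt{2/(\pi t)}\,S_B$ by $O(k^{-3/2})$ in $L^1$. With (7),
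$$\mathbb E[\chi_yz]\le\frac{2}{\pi\sqrt t}\langle v_z,\mathbf 1_B\rangle+O(k^{-3/2})\le\Gamma\Big(1-\frac1{5m}+O(1/k)\Big).$$
This holds for every $z\in\mathcal C$. Since $k/m\to\infty$, it contradicts (5).

Therefore $|\mathcal C|>Dq^m/20$, and tiling gives
$$M_G\ge\frac{K}{2K_0}\cdot\frac{Dq^m}{20}=\frac{Kk\Delta}{120m}\ge\frac{cKL}{\varepsilon^2\ell^5}.\qquad∎$$

*Proof of Theorem 5.* (a) For finitely many labels, consider the balls $B(y,(1+\varepsilon)F(y)/2)$. By Markov's inequality, each meets $Z$ with probability at least $(\varepsilon-1)/(1+\varepsilon)$. Select disjoint balls greedily in order of increasing radius. At most $K(1+\varepsilon)/(\varepsilon-1)$ are selected. Every ball meets a selected ball of no larger radius, so the selected centers meet all the corresponding $B_y$. Apply compactness.

(b) Choose an integer $a$ with $(1+\varepsilon)(1+(2/3)^a)<2$. Apply Lemma 3 with $m=n-1$, $\Delta=n$ and $q=n^{C_1n}$. Represent words and partial words by their indicator vectors in $\ell_1^{nq}$.

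Let $Z$ contain all marked patterns on $a$ independent uniform supports, together with all $q^{n-2}$ partial words on the first $n-2$ positions. Then
$$|Z|\le K_0:=(2a+1)q^{n-1}/n.$$
Every word is within distance $2$ of $Z$. A rich word is within distance $1$ with probability at least $1-(2/3)^a$. So $B_x$ has radius less than $2$ for every rich word $x$.

Words at distance less than $2$ from a common point are at distance less than $4$ from each other. They therefore differ pairwise in at most one position. This position must be the same for all pairs, so the words contain a common pattern. Hence a set of $N$ points meeting all these balls yields at most $N$ patterns covering all rich words. Lemma 3 forces $N>q^{n-1}/10$.

Take $n=\lfloor c\sqrt{\ln K/\ln\ln K}\rfloor$ with $c$ small. For large $K$ we have $K_0\le K$ and $nq\le K\le T$. Tiling gives $M_G\ge Kn/(20(2a+1))$. ∎
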